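\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hk}[2]{\norm{#1}_{\mathrm{H},#2}}
\newcommand{\sch}[2]{\norm{#1}_{\mathrm{S},#2}}
\newcommand{\op}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\fro}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\mH}{\mat{H}}
\newcommand{\A}{\mat{A}}
\newcommand{\ve}{\mat{e}}
\newcommand{\vq}{\mat{q}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\sv}{\mathfrak{s}}
\newcommand{\hfR}{\widehat{\mathfrak{R}}}
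\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hfL}{\widehat{\mathfrak{L}}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHpr}{\mathcal{H}_{p,r}}
\newcommand{\cBpr}{\mathcal{B}_{p,r}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Fej}{\mathsf{K}_N}
\newcommand{\eps}{\varepsilon}

\title{Optimal and Efficient Learning of Weighted Automata\\ with Bounded Hankel Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nuclear norm of the Hankel matrix is the standard convex surrogate for the number of states of a weighted automaton. Balle and Mohri proved generalization bounds for its balls, leaving open how to optimize over these infinite-dimensional sets and whether the bounds can be matched from below. We show that, for convex Lipschitz losses, empirical risk minimization over the ball of any Schatten--Hankel norm takes polynomial time. The algorithm alternates subgradient steps with the spectral method and returns an automaton inside the ball. We then determine the sample complexity up to constant factors. For functions with values in $[-1,1]$ and Hankel nuclear norm at most $r$ over $k\ge2$ letters, it is
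\[
\Theta\big((\min\{r^2,\,k^{1/3}r^{4/3}\}+\log(1/\delta))/\eps^2\big),
\]
with no assumption on the distribution or on the lengths of the strings, and our algorithm attains it. We obtain the corresponding result for every Schatten exponent. We also characterize the empirical Rademacher complexity of every sample, up to a constant for exponents in $(1,2]$ and up to the square root of a logarithm for the nuclear norm.
\end{abstract}

\section{Introduction}

A weighted finite automaton (WFA) computes a real function on strings by multiplying one matrix per symbol. WFAs include deterministic automata and hidden Markov models, and they are the hypotheses produced by spectral learning algorithms \cite{hsu,bailly}. These algorithms rest on the fact that the number of states needed to compute $f$ is the rank of the infinite Hankel matrix $\mH_f(u,v)=f(uv)$. When the data is not generated by a small WFA, it is natural to replace the rank by the nuclear norm, or by another Schatten norm.

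Balle and Mohri \cite{bm16} proved algorithm-independent generalization bounds for three families of WFAs, obtained by bounding the weights, the norm of the function, or a Schatten norm of the Hankel matrix. The first family contains the deterministic automata, which are cryptographically hard to learn \cite{kv}. In the second, the empirical risk is minimized by a function vanishing outside the sample. The third, denoted $\cHpr$, is the one tied to spectral learning, and two questions about it remained open.

The first question, with which \cite{bm16} closes, is computational. The algorithm of \cite{bm12} completes a finite block of the Hankel matrix and then applies the spectral method. It was not known whether this algorithm, or an efficient variant of it, comes close to an empirical risk minimizer. The obstacle is that the constraint involves the whole infinite matrix. Filling in one entry to lower the norm creates entries in other rows and columns, which call for further entries. The second question is statistical: \cite{bm16} gives no lower bound on the Rademacher complexity of $\cHpr$, and points to the Hankel structure as the difficulty.

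We answer both questions.
\begin{enumerate}
\item For every $p\in[1,\infty]$ and every convex Lipschitz loss, the empirical risk can be minimized over $\cHpr$ to accuracy $\eps$ in polynomial time (Theorem~\ref{thm:erm}). This gives a fully polynomial approximation scheme for minimum-norm completion of an infinite Hankel matrix (Corollary~\ref{cor:completion}). The key fact is that the spectral method acts almost like a projection: it can barely increase the distance to any function of small Hankel nuclear norm.
\item For $p\in[1,2]$, the Rademacher complexity of $\cHpr$ on any sample is bounded above and below in terms of one convex program over fractional splits of the sample strings (Theorem~\ref{thm:rad}).
\item For bounded predictions, we find the agnostic sample complexity for every $p$, and attain it in polynomial time with a hypothesis from the class (Theorem~\ref{thm:sample}). For the nuclear norm over a fixed alphabet it grows as $r^{4/3}$. The distribution-free bound that follows from \cite{bm16} grows as $r^2$.
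\end{enumerate}
The exponent $4/3$ is due to the Hankel structure. For arbitrary infinite matrices of nuclear norm $r$, a single row already carries $r^2$ independent signs.

\paragraph{Related Work.}
Convex methods for learning WFAs regularize a finite Hankel block chosen in advance \cite{bm12,bqc}. Hou and Rabusseau \cite{hou} use a stochastic estimate of the full nuclear norm as a regularizer in gradient-based training. For a one-letter alphabet, Shah et al.\ \cite{shah} optimize an atomic norm equivalent to it up to a constant factor. On strings of one length the norm is a sum of nuclear norms of tensor unfoldings. Such sums are used in tensor-train completion \cite{bengua,imaizumi}, where the convex program has size exponential in the length. On the statistical side, the upper bounds of \cite{bm16} remain the ones in use \cite{mohri26}.

The truncation in Section~\ref{sec:trunc} is balanced truncation \cite{moore}, developed for WFAs by Balle, Panangaden and Precup \cite{bpp15,bpp19}, who also bound its $\ell_2$ error. Interleaving iterations with rank reduction is common in tensor computation; see for instance \cite{bachmayr}. Compression that preserves inner products with all low-rank comparators appears in agnostic tomography of matrix product states \cite{bakshi,cotler}, and Lemma~\ref{lem:trunc}(ii) is a Hankel counterpart of it. The proper learner of \cite{cotler} constrains the rank itself, and takes time exponential in the rank and in $1/\eps$. Our separate treatment of frequent and rare strings follows the analysis of matrix completion by Shamir and Shalev-Shwartz \cite{shamir}.

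Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:trunc} analyzes the spectral method and Section~\ref{sec:erm} gives the algorithm. Sections~\ref{sec:rad} and~\ref{sec:free} bound Rademacher complexities, and Section~\ref{sec:sample} derives the sample complexity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Automata and Hankel Norms}

Let $\Sigma$ be an alphabet of size $k$ and $\epsilon$ the empty string. A WFA with $n$ states is a tuple $\langle\al,\be,\{\A_a\}\rangle$ with $\al,\be\in\R^n$ and $\A_a\in\R^{n\times n}$. It computes $f(x)=\al^\top\A_x\be$, where $\A_{a_1\cdots a_t}=\A_{a_1}\cdots\A_{a_t}$. Such functions are called rational. The \emph{forward matrix} $\mat P$ has rows $\al^\top\A_u$ and the \emph{backward matrix} $\mat B$ has rows $(\A_v\be)^\top$, so that $\mH_f=\mat P\mat B^\top$. A WFA can be minimized in polynomial time, after which both matrices have full column rank \cite{berstel}.

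We write $\norm f_2$, $\norm f_\infty$ and $\langle f,g\rangle$ for the usual norms and inner product of vectors indexed by $\sstar$, and $\ve_x$ for the indicator of $x$. The Schatten $p$-norm of a matrix is $\sch\cdot p$, and $q$ always denotes the H\"older conjugate of $p$. Let $\sv_1(f)\ge\sv_2(f)\ge\cdots$ be the singular values of $\mH_f$, and put $\hk fp=\sch{\mH_f}p$. As in \cite{bm16},
\[
\cHpr=\{f\colon\sstar\to\R \mid f\text{ rational and }\hk fp\le r\}.
\]
The function $f$ is a row of $\mH_f$, and each value $f(x)$ occupies $|x|+1$ entries. Hence
\begin{equation}\label{eq:basic}
\norm f_\infty\le\norm f_2\le\sv_1(f)\le\hk fp,\qquad \hk f2^2=\sum_x(|x|+1)f(x)^2 .
\end{equation}
If $f$ is supported on $\Sigma^L$, then $\mH_f$ consists of $L+1$ blocks $f_{(t)}\in\R^{\Sigma^t\times\Sigma^{L-t}}$ in disjoint rows and columns. For finite $p$ this gives
\begin{equation}\label{eq:blocks}
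\hk fp^p=\sum_{t=0}^L\sch{f_{(t)}}p^p .
\end{equation}

Let $\cV_N$ be the space of functions supported on strings of length less than $N$. Define $\Fej f\in\cV_N$ by $(\Fej f)(x)=\max\{0,1-|x|/N\}f(x)$. If $f$ has $n$ states, then $\Fej f$ and the restriction of $f$ to lengths less than $N$ each have a WFA with $nN$ states, obtained by adding a counter.

\begin{lemma}\label{lem:fejer}
Neither $\Fej$ nor restriction to $\Sigma^L$ increases $\hk\cdot p$.
\end{lemma}
\begin{proof}
Let $\mat U_\theta$ be the diagonal unitary matrix with entries $e^{i\theta|u|}$. The $(u,v)$ entry of $\mat U_\theta\mH_f\mat U_\theta$ is $e^{i\theta|uv|}f(uv)$. The two operations are therefore obtained by integrating this matrix against the Fej\'er kernel $\sum_{|j|<N}(1-|j|/N)e^{-ij\theta}$ and against $e^{-iL\theta}$. Both kernels have norm one in $L^1(d\theta/2\pi)$.
\end{proof}

\subsection{Learning Scenario}

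The learner receives $m$ independent examples $(x_i,z_i)$ from an arbitrary distribution $D$ on $\sstar\times\R$. For a loss $\ell$ with $\E|\ell(0,z)|<\infty$, the risk and the empirical risk are $\fL_D(f)=\E[\ell(f(x),z)]$ and $\hfL_S(f)=\frac1m\sum_i\ell(f(x_i),z_i)$. Convexity and Lipschitz conditions on $\ell$ refer to its first argument.

For $S=(x_1,\dots,x_m)$, let $L_S=\max_i|x_i|$ and let $m_x$ be the number of occurrences of $x$. With independent uniform signs $\sigma_i$, the empirical Rademacher complexity of a class $\mathcal F$ is
\[
\hfR_S(\mathcal F)=\frac1m\E\Big[\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i)\Big].
\]
We write $\xi_x=\sum_{i\colon x_i=x}\sigma_i$. The letter $C$ denotes absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$. Their values may change from line to line.

As is usual for spectral algorithms, running time counts operations on real numbers. Powers and the singular value decomposition (SVD) of a finite matrix are primitives of polynomial cost. A convex objective on $\R^m$ is accessed through its values and subgradients.

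\section{Spectral Truncation of Rational Functions}\label{sec:trunc}

A minimal WFA for $f$ is \emph{balanced} if $\mat P^\top\mat P=\mat B^\top\mat B=\La$, where $\La$ is diagonal with nonincreasing positive entries. Then
\begin{equation}\label{eq:svd}
\mH_f=(\mat P\La^{-1/2})\,\La\,(\mat B\La^{-1/2})^\top
\end{equation}
is an SVD, so $\La=\diag(\sv_j(f))$.

A balanced WFA for a nonzero $f\in\cV_N$ can be computed from any WFA for $f$ in time polynomial in its size and $N$ \cite{bpp15}. Indeed, after minimization the rows of $\mat P$ and $\mat B$ indexed by strings of length at least $N$ vanish. Thus $\mat G=\mat P^\top\mat P$ is obtained from zero by $N$ iterations of $\mat X\mapsto\al\al^\top+\sum_a\A_a^\top\mat X\A_a$, and $\mat G'=\mat B^\top\mat B$ is obtained similarly. Take an SVD $\mat G^{1/2}\mat G'^{1/2}=\mat O\La\mat O'^\top$. The change of basis $\mat G^{-1/2}\mat O\La^{1/2}$ balances the WFA.

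Let $\mPi$ project onto the first $n$ coordinates of a balanced WFA. We denote by $[f]_n$ the function computed by $\langle\mPi\al,\mPi\be,\{\mPi\A_a\mPi\}\rangle$, with $[f]_n=f$ if $f$ has rank at most $n$. Ties between singular values are broken arbitrarily. This is the $n$-state WFA that the spectral method returns when it is given the entire matrix $\mH_f$.

\begin{lemma}\label{lem:trunc}
Let $f$ have finite support and let $h=[f]_n$. Then:
\begin{enumerate}
\item[(i)] $\sv_j(h)\le\sv_j(f)$ for $j\le n$, and $\sv_j(h)=0$ for $j>n$;
\item[(ii)] $\norm{h-g}_2^2\le\norm{f-g}_2^2+2\,\sv_{n+1}(f)\hk g1$ for every $g$ with finite support;
\item[(iii)] $\norm{h-f}_\infty\le2n^{-1/6}\hk f2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the rank of $f$ exceeds $n$. Separating the empty prefix in $\mat P^\top\mat P=\La$ gives
\[
\La=\al\al^\top+\sum_a\A_a^\top\La\A_a .
\]
Define $\vq_\epsilon=\al$ and $\vq_{ua}=\A_a^\top\mPi\vq_u$, and let $\mat Q$ have rows $\vq_u^\top$. The matrices $\mat G_t=\sum_{|u|<t}\vq_u\vq_u^\top$ satisfy $\mat G_0=0$ and
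\[
\mat G_{t+1}=\al\al^\top+\sum_a\A_a^\top\mPi\mat G_t\mPi\A_a .
\]
Since $\mPi\La\mPi\preceq\La$, induction gives $\mat G_t\preceq\La$ for all $t$. Hence $\mat Q=\mat U\La^{1/2}$ with $\op{\mat U}\le1$.

The forward matrix of the truncated WFA is $\mat Q\mPi=\mat U\La^{1/2}\mPi$. By symmetry, its backward matrix is $\mat U'\La^{1/2}\mPi$ with $\op{\mat U'}\le1$. Thus $\mH_h=\mat U\La\mPi\mat U'^\top$, which proves (i). As a vector, $h=\mat Q\mPi\be$, so also
\begin{equation}\label{eq:shrink}
\norm h_2^2\le\be^\top\mPi\La\mPi\be\le\be^\top\La\be=\norm f_2^2 .
\end{equation}

Next, inserting the projections in $\al^\top\A_x\be$ one at a time from the left gives the telescoping sum
\begin{equation}\label{eq:tele}
f(x)-h(x)=\sum_{uv=x}\vq_u^\top(\mat I-\mPi)\A_v\be=\sum_{uv=x}\mat E(u,v),
\end{equation}
where $\mat E=\mat Q(\mat I-\mPi)\mat B^\top$. We have $\op{\mat E}\le\op{\La(\mat I-\mPi)}=\sv_{n+1}(f)$. Therefore
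\[
\langle f-h,g\rangle=\langle\mat E,\mH_g\rangle\le\sv_{n+1}(f)\hk g1 .
\]
Expanding $\norm{h-g}_2^2$ and using \eqref{eq:shrink} proves (ii).

Finally, put $F=\hk f2$ and $l=|x|+1$. By \eqref{eq:tele}, $|f(x)-h(x)|\le l\,\sv_{n+1}(f)\le lF/\sqrt n$. By (i) and \eqref{eq:basic}, $|f(x)-h(x)|\le2F/\sqrt l$. The geometric mean of these bounds with weights $1/3$ and $2/3$ gives (iii).
\end{proof}

Part (ii) does not require $h$ to be close to $f$ in $\ell_2$. It only requires each discarded singular value to be small. Since $\sv_{n+1}(f)\le\sqrt{N/n}\,\norm f_2$ on $\cV_N$, polynomially many states always suffice for this.

\section{Empirical Risk Minimization over $\cHpr$}\label{sec:erm}

We state the result for a general convex objective $J\colon\R^m\to\R$, and abbreviate $J(f(x_1),\dots,f(x_m))$ to $J(f)$. The empirical risk of a convex $\mu$-Lipschitz loss satisfies the hypothesis below. We also allow a bound $b$ on the values of $f$. By \eqref{eq:basic}, the choice $b=r$ gives the whole class $\cHpr$.

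\begin{theorem}\label{thm:erm}
Let $p\in[1,\infty]$, $0<b\le r$ and $\eps>0$. Let $J$ be convex and $\mu$-Lipschitz for the norm $\norm\cdot_\infty$. A deterministic algorithm computes a WFA whose function $h$ satisfies $h\in\cHpr$, $\norm h_\infty\le b$ and
\[
J(h)\le\inf\{J(f)\colon f\in\cHpr,\ \norm f_\infty\le b\}+\eps .
\]
Its running time is bounded by a polynomial in $m$, $L_S$, $k$ and $\mu r/\eps$ that does not depend on $p$. For $p=1$ the WFA has at most $\lceil200(\mu r/\eps)^2\rceil$ states.
\end{theorem}

The infimum ranges over automata with any number of states, and the radius $r$ is not enlarged.

\begin{corollary}\label{cor:completion}
Let $x_1,\dots,x_m$ be distinct strings, $y_1,\dots,y_m\in\R$, $p\in[1,\infty]$ and $\eps\in(0,1]$. Let $\nu$ be the infimum of $\hk fp$ over rational $f$ with $f(x_i)=y_i$ for all $i$. In time polynomial in $m$, $L_S$, $k$ and $1/\eps$, one can compute a WFA that takes these values exactly and has norm at most $(1+\eps)\nu$.
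\end{corollary}
\begin{proof}
Assume $Y=\max_i|y_i|>0$ and put $K=m(L_S+1)$. Since $\hk{\ve_x}p\le|x|+1$, we have $Y\le\nu\le KY$. Apply Theorem~\ref{thm:erm} to $J(f)=\max_i|f(x_i)-y_i|$ with accuracy $\eps Y/(2K)$ and $b=r=Y(1+\eps/2)^j$, for $j=0,1,\dots$. Stop when the output has $J(h)\le\eps Y/(2K)$. This happens at the latest for the first $r>\nu$, so $r\le(1+\eps/2)\nu$. Adding $\sum_i(y_i-h(x_i))\ve_{x_i}$ increases the norm by at most $\eps Y/2$.
\end{proof}

When all strings have length $L$, the output can be restricted to $\Sigma^L$ by Lemma~\ref{lem:fejer}. For $p=1$, the corollary then completes a tensor with $k^L$ entries while nearly minimizing the sum \eqref{eq:blocks} of the nuclear norms of its unfoldings, in time polynomial in $L$.

\subsection{Proof of Theorem~\ref{thm:erm}}

By rescaling, assume $r=\mu=1$. If $b\le\eps$ the zero function suffices, so let $\eps<b\le1$. Set
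\begin{gather*}
\eta=\eps/10,\qquad N=\lceil(L_S+1)/\eta\rceil,\qquad n=\lceil(2\sqrt N/\eta)^6\rceil,\qquad G=2\sqrt{nN},\\
T=\lceil(2G/\eta)^2\rceil,\qquad\gamma=1/(G\sqrt T),\qquad n'=16n^2NT^2 .
\end{gather*}
Let $\cK=\{f\in\cV_N\colon\norm f_2\le1\}$. By \eqref{eq:basic} and Lemma~\ref{lem:trunc}(iii),
\begin{equation}\label{eq:uniform}
\norm{[f]_n-f}_\infty\le\eta\qquad\text{for all }f\in\cK .
\end{equation}

The Lipschitz constant of $\hk\cdot1$ on $\cV_N$ can be exponential in $N$. We therefore penalize only the first $n$ singular values. For $f\in\cV_N$ define
\begin{gather*}
\Phi(f)=\norm{(\sv_1(f),\dots,\sv_n(f))}_p,\\
\Delta(f)=\max\{0,\ \Phi(f)-1,\ \norm f_\infty-b\},\qquad\Psi(f)=J(f)+\Delta(f).
\end{gather*}
By von Neumann's trace inequality,
\begin{equation}\label{eq:phi}
\Phi(f)=\max\{\langle\mat Z,\mH_f\rangle\colon\operatorname{rank}\mat Z\le n,\ \sch{\mat Z}q\le1\}.
\end{equation}
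So $\Phi$ is a norm, and $\Phi(f)\le\sqrt n\hk f2\le\sqrt{nN}\norm f_2$. It follows that $\Psi$ is convex and $G$-Lipschitz on $(\cV_N,\norm\cdot_2)$.

\paragraph{The algorithm.}
Let $\mathsf P$ be the Euclidean projection onto $\cK$: it restricts a function to lengths less than $N$ and then normalizes it if necessary. Start from $f_0=0$. For $0\le t<T$, take a subgradient $\zeta_t\in\cV_N$ of $\Psi$ at $f_t$ and set
\[
f_{t+1}=\mathsf P\big([f_t-\gamma\zeta_t]_{n'}\big).
\]
Let $f$ minimize $\Psi$ among $f_0,\dots,f_{T-1}$, and return
\[
h=\frac b{b+\Delta(f)+\eta}\,[f]_n .
\]

\paragraph{Running time.}
All functions are stored as WFAs. Each $f_t$ has at most $Nn'$ states, and we can balance it as in Section~\ref{sec:trunc}. This gives $\Phi(f_t)$. It remains to evaluate $\Delta$ and to find subgradients with polynomially many states. A subgradient of $\Psi$ is the sum of one for $J$ and one for an active term of the maximum defining $\Delta$.

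A subgradient of $J$ is a combination of the $\ve_{x_i}$, and needs at most $m(L_S+1)$ states.

For $\Phi$, let $\langle\al,\be,\{\A_a\}\rangle$ be a balanced WFA for $f_t\ne0$. Choose a vector $c$ supported on the first $n$ coordinates with $\norm c_q\le1$ and $\sum_jc_j\sv_j(f_t)=\Phi(f_t)$. Put $\mat C=\diag(c)\La^{-1}$. By \eqref{eq:svd}, the matrix $\mat Z=\mat P\mat C\mat B^\top$ attains the maximum in \eqref{eq:phi}. A subgradient is therefore the restriction to lengths less than $N$ of
\[
x\mapsto\sum_{uv=x}\mat Z(u,v)=\sum_{uv=x}\al^\top\A_u\mat C\A_v\be .
\]
By induction on $|x|$, this function is computed by the WFA
\[
\left\langle\begin{bmatrix}\al\\ \mat C\al\end{bmatrix},\ \begin{bmatrix}0\\ \be\end{bmatrix},\ \left\{\begin{bmatrix}\A_a&\A_a\mat C\\0&\A_a\end{bmatrix}\right\}\right\rangle .
\]

For the last term, we list all $x$ with $|f_t(x)|>b$. Each lies in the set of strings $u$ for which
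\[
\sum_vf_t(uv)^2=\al^\top\A_u\La\A_u^\top\al>b^2 .
\]
This set is closed under prefixes. Since $f_t\in\cK$, it has at most $b^{-2}\le\eps^{-2}$ elements of each length below $N$, and no others. Breadth-first search lists it in polynomial time. If $\norm{f_t}_\infty>b$, we obtain a maximizer $x$ and the subgradient $\sign(f_t(x))\ve_x$.

Each iteration thus takes polynomial time, and truncation keeps the number of states from growing with $t$.

\paragraph{A comparator of small nuclear norm.}
Let $g^*\in\cH_{p,1}$ satisfy $\norm{g^*}_\infty\le b$, and put $g=\Fej[\Fej g^*]_n$. By Lemmas~\ref{lem:fejer} and~\ref{lem:trunc}(i), none of these three operations increases $\hk\cdot p$. In particular $\Fej g^*$ and $g$ lie in $\cK$, and $\Phi(g)\le1$. The function $[\Fej g^*]_n$ has at most $n$ nonzero singular values, each at most one, so $\hk g1\le n$.

Each application of $\Fej$ changes the values on $S$ by at most $L_S/N\le\eta$. With \eqref{eq:uniform}, this gives $J(g)\le J(g^*)+3\eta$ and $\norm g_\infty\le b+\eta$. Hence
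\begin{equation}\label{eq:comp}
\Psi(g)\le J(g^*)+4\eta .
\end{equation}

\paragraph{Convergence.}
We have $\norm{f_t-\gamma\zeta_t}_2\le2$, so $\sv_{n'+1}(f_t-\gamma\zeta_t)\le2\sqrt{N/n'}=1/(2nT)$. The projection $\mathsf P$ does not increase the distance to $g$. Lemma~\ref{lem:trunc}(ii) and the subgradient inequality now give
\begin{align*}
\norm{f_{t+1}-g}_2^2&\le\norm{f_t-\gamma\zeta_t-g}_2^2+1/T\\
&\le\norm{f_t-g}_2^2-2\gamma\big(\Psi(f_t)-\Psi(g)\big)+2/T .
\end{align*}
Summing over $t<T$ and using $\norm g_2\le1$, we obtain
\begin{equation}\label{eq:conv}
\Psi(f)\le\Psi(g)+\frac3{2\gamma T}\le\Psi(g)+\eta .
\end{equation}

\paragraph{The output.}
Write $\Delta=\Delta(f)$. Lemma~\ref{lem:trunc}(i) gives $\hk{[f]_n}p\le\Phi(f)\le1+\Delta$, and \eqref{eq:uniform} gives $\norm{[f]_n}_\infty\le b+\Delta+\eta$. Therefore $\norm h_\infty\le b$ and, because $b\le1$,
\[
\hk hp\le\frac{b(1+\Delta)}{b+\Delta}\le1 .
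\]
Moreover $\norm{h-[f]_n}_\infty\le\Delta+\eta$. By \eqref{eq:uniform}, \eqref{eq:comp} and \eqref{eq:conv},
\[
J(h)\le J(f)+\Delta+2\eta=\Psi(f)+2\eta\le J(g^*)+7\eta .
\]
Since $g^*$ was arbitrary, this proves the main claim.

For $p=1$, put $n''=\lceil2/\eta^2\rceil$ and return $\frac b{b+\eta}[\Fej h]_{n''}$ instead. Lemma~\ref{lem:trunc}(ii), with both functions equal to $\Fej h$, gives $\norm{[\Fej h]_{n''}-\Fej h}_2^2\le2/n''\le\eta^2$. So the new function is feasible, has at most $n''$ states, and increases $J$ by at most $3\eta$. \qed

\subsection{The Support of Near-Optimal Solutions}

One might hope to prove Corollary~\ref{cor:completion} by solving a finite program and setting all other values to zero. The next result rules this out.

\begin{proposition}\label{prop:support}
Let $\Sigma=\{0,1\}$, let $L$ be large, and put $\tau=(L\log L)^{-1/2}$. Let $g$ be supported on $\Sigma^L$, with value $\tau^j$ on strings containing $j$ ones. Suppose $f$ agrees with $g$ on the $L+1$ strings of length $L$ with $j\le1$, and $\hk f1\le(1+L^{-3})\hk g1$. Then $f$ is nonzero on $L^{\Omega(\log L/\log\log L)}$ strings.
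\end{proposition}
\begin{proof}
By Lemma~\ref{lem:fejer}, assume $f$ is supported on $\Sigma^L$. Let $\phi_0,\phi_1$ be the unit vectors in the directions $(1,\tau)$ and $(-\tau,1)$. Rescale so that $g=\phi_0^{\otimes L}$; then $\hk g1=L+1$. Let $h_I$ be the coordinate of $h=f-g$ along the tensor with factors $\phi_1$ in the positions $I\subseteq[L]$ and $\phi_0$ elsewhere.

The vector $\psi=\phi_0-\tau\phi_1$ is a multiple of $(1,0)$. Hence $h$ is orthogonal to each $y_i=\psi^{\otimes(i-1)}\otimes\phi_1\otimes\psi^{\otimes(L-i)}$ and to $\psi^{\otimes L}+\tau\sum_iy_i$. The last relation reads
\[
h_\emptyset=\sum_{|I|\ge2}(|I|-1)(-\tau)^{|I|}h_I .
\]
Say that $I$ crosses $t$ if $\min I\le t<\max I$, and let $\rho_t^2$ be the sum of $h_I^2$ over these $I$. Divide the term of $I$ equally among the $w=\max I-\min I$ cuts it crosses. Given $t$ and $w$, there are at most $w$ choices of endpoints. Using $(|I|-1)^2\le4^{|I|-2}$ and Cauchy--Schwarz,
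\[
|h_\emptyset|\le\Big(\tau^4(1+4\tau^2)^L\sum_{w=1}^L\frac1w\Big)^{1/2}\sum_t\rho_t\le\frac1{2(L+1)}\sum_t\rho_t .
\]
The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks, so $\sch{f_{(t)}}1\ge1+h_\emptyset+\rho_t$. By \eqref{eq:blocks}, $\hk f1\ge L+1+\frac12\sum_t\rho_t$. Thus $\sum_t\rho_t=O(L^{-2})$, and this bounds the Euclidean norm of $(h_I)_{|I|\ge2}$. Orthogonality to $y_i$, whose norm is $O(1)$, gives $|h_{\{i\}}|=O(L^{-2})$. Altogether $\norm h_2^2=O(L^{-3})$.

Now take $j=\lfloor\log L/(2\log\log L)\rfloor$. On the strings with $j$ ones, $g$ is constant and has squared norm
\[
\binom Lj\tau^{2j}(1+\tau^2)^{-L}\ge\tfrac12(j\log L)^{-j}\ge\frac1{2L}.
\]
So $f$ is nonzero on at least half of these $\binom Lj$ strings.
\end{proof}

\section{Rademacher Complexity of $\cHpr$}\label{sec:rad}

The bound of \cite{bm16} for $p=1$ splits each sample point into a prefix and a suffix. It depends on the number $W_S$ of times that the most used prefix or suffix occurs, minimized over the splits. We show that a quadratic relaxation of this parameter gives bounds in both directions.

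A \emph{fractional split} of $S$ assigns weights $w(u,v)\ge0$ with $\sum_{uv=x}w(u,v)=1$ for each $x$ in $S$. The \emph{load} of a prefix $u$ is $\sum_vm_{uv}w(u,v)^2$, and the load of a suffix $v$ is $\sum_um_{uv}w(u,v)^2$. Let $\operatorname{load}(w)$ be the vector of all prefix loads followed by all suffix loads. It has at most $2m(L_S+1)$ entries. For $1\le p\le2$ define
\[
F_{S,p}=\min_w\norm{\operatorname{load}(w)}_{q/2}.
\]
This is a convex program in at most $m(L_S+1)$ variables.

\begin{theorem}\label{thm:rad}
Let $1\le p\le2$ and $q_0=\min\{q,\log(8m(L_S+1))\}$. For every sample $S$ and every $r>0$,
\[
\frac r{2m}\sqrt{F_{S,p}}\ \le\ \hfR_S(\cHpr)\ \le\ \frac{Cr}m\sqrt{q_0F_{S,p}} .
\]
\end{theorem}

Taking $w(u,v)$ to be the fraction of copies of $uv$ that are split as $(u,v)$ shows that $F_{S,1}\le W_S$. The gap can be large. Suppose the strings have length $L$, with distinct first thirds and distinct last thirds. Then $W_S=1$, while uniform weights on the middle third give $F_{S,1}\le9/L^2$.

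\subsection{Proof of Theorem~\ref{thm:rad}}

For the upper bound we use the noncommutative Khintchine inequality \cite{lust,pisier}: for symmetric matrices $\mat Y_i$ and $2\le s<\infty$,
\[
\E\Big\|\sum_i\sigma_i\mat Y_i\Big\|_{\mathrm S,s}\le C\sqrt s\,\Big\|\Big(\sum_i\mat Y_i^2\Big)^{1/2}\Big\|_{\mathrm S,s}.
\]
Take an optimal $w$ and put $\mat X_i=\sum_{uv=x_i}w(u,v)\ve_u\ve_v^\top$. Then $f(x_i)=\langle\mat X_i,\mH_f\rangle$, so
\[
m\hfR_S(\cHpr)\le r\E\Big\|\sum_i\sigma_i\mat X_i\Big\|_{\mathrm S,q}\le r\E\Big\|\sum_i\sigma_i\mat Y_i\Big\|_{\mathrm S,q_0},\quad
\mat Y_i=\begin{bmatrix}0&\mat X_i\\ \mat X_i^\top&0\end{bmatrix}.
\]
Each row and column of $\mat X_i$ has at most one nonzero entry. Hence $\sum_i\mat Y_i^2=\diag(\operatorname{load}(w))$. Finally, $\norm{\operatorname{load}(w)}_{q_0/2}\le e^2F_{S,p}$ by the choice of $q_0$ and the bound on the number of entries. The upper bound follows.

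For the lower bound, let $a=p/(2-p)\in[1,\infty]$ be the conjugate of $q/2$. Consider nonnegative weights $\lambda_u$ on prefixes and $\lambda'_v$ on suffixes, with $\norm{(\lambda,\lambda')}_a\le1$. By the minimax theorem,
\[
F_{S,p}=\max_{\lambda,\lambda'}\min_w\sum_xm_x\sum_{uv=x}(\lambda_u+\lambda'_v)w(u,v)^2=\max_{\lambda,\lambda'}\sum_xm_xR_x ,
\]
where $R_x=\big(\sum_{uv=x}(\lambda_u+\lambda'_v)^{-1}\big)^{-1}$, with $R_x=0$ if some $\lambda_u+\lambda'_v$ vanishes. Fix a maximizer.

Given the signs, define $f(x)=\xi_xR_x$ on $S$ and $f=0$ elsewhere. This function has finite support, so it is rational. Put $Q=\sum_x\xi_x^2R_x=\sum_i\sigma_if(x_i)$. On the entries where $f(uv)\ne0$, let
\[
\mat M(u,v)=\frac{f(uv)\sqrt{\lambda_u}}{\lambda_u+\lambda'_v},\qquad\mat M'(u,v)=\frac{f(uv)\sqrt{\lambda'_v}}{\lambda_u+\lambda'_v},
\]
and let both matrices vanish elsewhere. Then
\[
\mH_f=\diag(\lambda)^{1/2}\mat M+\mat M'\diag(\lambda')^{1/2},\qquad\fro{\mat M}^2+\fro{\mat M'}^2=Q .
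\]
Since $1/p=1/(2a)+1/2$, H\"older's inequality for Schatten norms gives $\hk fp\le\fro{\mat M}+\fro{\mat M'}\le\sqrt{2Q}$. Rescaling $f$, we obtain $m\hfR_S(\cHpr)\ge r\E\sqrt{Q/2}$.

Now $\sqrt Q=\norm{\sum_i\sigma_i\sqrt{R_{x_i}}\,\ve_{x_i}}_2$. The Khintchine--Kahane inequality \cite{mrt} gives $\E\sqrt Q\ge\sqrt{\E[Q]/2}=\sqrt{F_{S,p}/2}$, which completes the proof. \qed

\section{Distribution-Free Rademacher Complexity Bounds}\label{sec:free}

Over a finite alphabet, every sample with few repetitions has a good split. The reason is that few strings can have all their splits obstructed by a small set of prefixes and suffixes. Let $\Gamma_S=(\sum_xm_x^2)^{1/2}$.

\begin{lemma}\label{lem:split}
For every sample $S$ we have $W_S\le9\sqrt k\,\Gamma_S$. A split achieving this bound can be found greedily.
\end{lemma}
\begin{proof}
Process the distinct strings in order of nonincreasing multiplicity. Call a prefix or suffix \emph{full} once it is used by at least $\sqrt{12k}\,\Gamma_S$ sample points. If the current string has a split $uv$ with neither the prefix $u$ nor the suffix $v$ full, assign all its copies to that split. Otherwise defer it. In this pass, no prefix or suffix is used more than $(\sqrt{12k}+1)\Gamma_S$ times.

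The first $j$ strings have total multiplicity at most $\sqrt j\,\Gamma_S$. After they are processed, there are thus at most $K=\lfloor\sqrt{j/(12k)}\rfloor$ full prefixes and at most $K$ full suffixes. Suppose $x$ has been deferred, and is itself neither a full prefix nor a full suffix. The split $(\epsilon,x)$ shows that the empty prefix is full. Let $u$ be the longest full prefix of $x$, and write $x=uav$ with $a\in\Sigma$. The split $(ua,v)$ shows that $v$ is a full suffix. So the number of deferred strings among the first $j$ is at most
\[
kK^2+2K\le3kK^2\le j/4 .
\]

It follows that the $i$th deferred string has position at least $4i$. As the multiplicities are nonincreasing, the deferred subsample $S'$ satisfies $\Gamma_{S'}^2\le\Gamma_S^2/4$. Repeat the procedure on $S'$ with fresh counters. Over all passes, each prefix or suffix is used at most $2(\sqrt{12k}+1)\Gamma_S\le9\sqrt k\,\Gamma_S$ times.
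\end{proof}

\begin{theorem}\label{thm:collision}
Let $1\le p\le2$ and $\theta=2/p-1$. For every sample $S$,
\[
\hfR_S(\cHpr)\le\frac{Cr}m\,(k\Gamma_S^2)^{\theta/4}\,m^{(1-\theta)/2}.
\]
In particular, $\hfR_S(\cH_{1,r})\le Crk^{1/4}m^{-3/4}$ for any $m$ distinct strings.
\end{theorem}
\begin{proof}
Lata\l a \cite{latala} proved that a random matrix $\mat X$ with independent centered entries satisfies
\[
\E\op{\mat X}\le C\Big[\max_u\Big(\sum_v\E\mat X_{uv}^2\Big)^{\frac12}+\max_v\Big(\sum_u\E\mat X_{uv}^2\Big)^{\frac12}+\Big(\sum_{u,v}\E\mat X_{uv}^4\Big)^{\frac14}\Big].
\]
Let $x_i=u_iv_i$ be the split from Lemma~\ref{lem:split}, and take $\mat X=\sum_i\sigma_i\ve_{u_i}\ve_{v_i}^\top$. This matrix has one entry $\xi_x$ for each distinct string $x$. These entries are independent, with $\E\xi_x^2=m_x$ and $\E\xi_x^4\le3m_x^2$. Hence $\E\op{\mat X}\le C(k\Gamma_S^2)^{1/4}$. Also $\E\fro{\mat X}\le\sqrt m$.

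Since $\sch{\mat X}q\le\op{\mat X}^\theta\fro{\mat X}^{1-\theta}$, H\"older's inequality gives
\[
m\hfR_S(\cHpr)\le r\E\sch{\mat X}q\le r(\E\op{\mat X})^\theta(\E\fro{\mat X})^{1-\theta}.\qedhere
\]
\end{proof}

On a sample of empty strings the complexity of $\cHpr$ is of order $r/\sqrt m$, merely because $f(\epsilon)$ ranges over $[-r,r]$. This effect disappears when predictions are confined to the range of the labels. Let $\bar f=\max\{-1,\min\{1,f\}\}$ and $\overline{\cH}_{p,r}=\{\bar f\colon f\in\cHpr\}$. For $r\ge1$ and $k\ge2$, define
\[
d_p(r,k)=\begin{cases}
\min\big\{r^2,\ k^{\frac{2-p}{2+p}}\,r^{\frac{4p}{2+p}}\big\}&\text{if }1\le p<2,\\[2pt]
r^2/(1+\log_kr)&\text{if }p=2,\\[2pt]
r^2&\text{if }2<p\le\infty .
\end{cases}
\]

\begin{corollary}\label{cor:clip}
For all $p\in[1,\infty]$, $r\ge1$, $k\ge2$ and every sample $S$,
\[
\hfR_S(\overline{\cH}_{p,r})\le C\sqrt{d_p(r,k)/m}.
\]
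\end{corollary}
\begin{proof}
Write $d=d_p(r,k)$. By the contraction lemma \cite{mrt}, clipping does not increase Rademacher complexity. Since $\norm f_2\le r$ on $\cHpr$, Cauchy--Schwarz gives the bound $r/\sqrt m$. This settles all cases with $d=r^2$.

In the other cases we divide the sample in two and bound the two suprema separately. The sample points lying in a set $X$ of strings contribute at most $\sum_{x\in X}\E|\xi_x|\le\sqrt{|X|m}$ to $m\hfR_S(\overline{\cH}_{p,r})$. On the remaining subsample $S'$ we remove the clipping.

For $p<2$, take $X=\{x\colon m_x>m/d\}$. Then $|X|\le d$ and $\Gamma_{S'}^2\le m^2/d$. By Theorem~\ref{thm:collision}, $S'$ contributes at most $Cr(k/d)^{\theta/4}\sqrt m$. This equals $C\sqrt{dm}$ when $d=k^{(2-p)/(2+p)}r^{4p/(2+p)}$.

For $p=2$, take $X=\{x\colon|x|\le\log_kr\}$, so that $|X|\le2r\le4d$. By \eqref{eq:basic}, $\sum_{x\notin X}f(x)^2\le d$ for $f\in\cH_{2,r}$. So $S'$ contributes at most $\sqrt{dm}$.
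\end{proof}

\section{Learning and Sample Complexity Bounds}\label{sec:sample}

We now combine the algorithm with these bounds and show that the result is optimal. Let $\cBpr=\{f\in\cHpr\colon\norm f_\infty\le1\}$. An \emph{$(\eps,\delta)$-learner} returns, for every distribution $D$ and with probability at least $1-\delta$, a function $h$ with $\fL_D(h)\le\inf_{f\in\cBpr}\fL_D(f)+\eps$.

\begin{theorem}\label{thm:sample}
Let $p\in[1,\infty]$, $r\ge1$, $k\ge2$ and $0<\eps,\delta<1/64$. Put
\[
m^*=\frac{d_p(r,k)+\log(1/\delta)}{\eps^2}.
\]
\begin{enumerate}
\item For every convex $1$-Lipschitz loss there is an $(\eps,\delta)$-learner that uses $\lceil Cm^*\rceil$ examples and returns a WFA computing a function in $\cBpr$. It runs in time polynomial in $r$, $k$, $L_S$, $1/\eps$ and $\log(1/\delta)$.
\item For the absolute loss with labels in $\{-1,1\}$, every $(\eps,\delta)$-learner needs at least $c_pm^*$ examples, whatever its running time and the form of its output.
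\end{enumerate}
\end{theorem}

One can also compete with all of $\cHpr$. Suppose that clipping a prediction never increases the loss, as for the absolute and hinge losses with labels in $\{-1,1\}$. Let $h$ be the output of Theorem~\ref{thm:erm} with $b=r$. Then $\hfL_S(\bar h)\le\hfL_S(f)+\eps$ for every $f\in\cHpr$. Symmetrization and Corollary~\ref{cor:clip} give
\[
\E[\fL_D(\bar h)]\le\inf_{f\in\cHpr}\fL_D(f)+C\sqrt{d_p(r,k)/m}+\eps .
\]

\subsection{Proof of Theorem~\ref{thm:sample}}

For the first part, subtract $\ell(0,z)$ from the loss. This preserves excess risks and makes the loss of each $f\in\cBpr$ lie in $[-1,1]$. Since $\cBpr\subseteq\overline{\cH}_{p,r}$, Corollary~\ref{cor:clip} and the standard Rademacher bound \cite{mrt} show that, with probability at least $1-\delta$,
\[
\sup_{f\in\cBpr}|\fL_D(f)-\hfL_S(f)|\le C\sqrt{\frac{d_p(r,k)+\log(1/\delta)}m}.
\]
Choose $m$ to make this at most $\eps/3$, and apply Theorem~\ref{thm:erm} to $\hfL_S$ with $b=1$ and accuracy $\eps/3$.

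The second part uses the following construction.

\begin{lemma}\label{lem:shatter}
There is a nonempty set $X\subset\sstar$ with $|X|\ge c_pd_p(r,k)$ such that every map $X\to\{-1,1\}$ extends to a function in $\cBpr$.
\end{lemma}
\begin{proof}
The set $\{\epsilon\}$ has the extension property, and $d_p(r,k)\le r^2$. So we may assume that $r$ exceeds any given constant depending on $p$. Let $0,1$ be two letters of $\Sigma$.

\emph{Case $p<2$.} Take $X=\{0,1\}^j\,\Sigma'\,\{0,1\}^j$, where $\Sigma'\subseteq\Sigma$ has $\kappa$ letters. Then $|X|=\kappa4^j$. Let $f$ equal $\pm1$ on $X$ and zero elsewhere. The block $f_{(t)}$ has Frobenius norm $\sqrt{|X|}$ and rank at most $2^{\min\{t,2j+1-t\}}$. By \eqref{eq:blocks},
\[
\hk fp^p\le2|X|^{p/2}\sum_{t=0}^j2^{t(1-p/2)},\qquad\text{so}\qquad\hk fp\le C_p\sqrt\kappa\,2^{j(p+2)/(2p)} .
\]
Put $r'=r/C_p\ge1$. If $r'^2\le k$, choose $j=0$ and $\kappa=\lfloor r'^2\rfloor$. Otherwise choose $\kappa=k$ and the largest $j$ with $2^{j(p+2)/(2p)}\le r'/\sqrt k$. This gives $|X|\ge\frac14k^{(2-p)/(2+p)}r'^{\,4p/(2+p)}$.

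\emph{Case $p=2$.} Let $l=\lceil2\log_kr\rceil$. By \eqref{eq:basic}, any $\lfloor r^2/(l+1)\rfloor$ strings of length $l$ will do.

\emph{Case $p>2$.} The classes grow with $p$, so assume $p\le4$. Let $f$ take independent uniform signs on the $K=2^l$ strings of $\{0,1\}^l$, and vanish elsewhere. The nonzero part $\mat M$ of $f_{(t)}$ is a random sign matrix with $K$ entries and shorter side $a=2^{\min\{t,l-t\}}$. Expanding the trace gives $\E\sch{\mat M}4^4\le2K^2/a$. By the inequalities of H\"older and Jensen,
\[
\E\sch{\mat M}p^p\le K^{(4-p)/2}(2K^2/a)^{(p-2)/2}=K^{p/2}(2/a)^{(p-2)/2}.
\]
Sum over $t$ and apply Markov's inequality. At least half of the $2^K$ sign patterns then satisfy $\hk fp\le C_p\sqrt K$. Take the largest $l$ with $C_p\sqrt K\le r$. By the Sauer--Shelah lemma \cite{anthony}, these patterns shatter a set of at least $(K-1)/2$ strings.
\end{proof}

Now let $D$ be supported on $X\times\{-1,1\}$, and put $\varphi(x)=\E[z\mid x]$. Any function $h$ has absolute risk at least $\fL_D(\bar h)=1-\E[\varphi\bar h]$. By Lemma~\ref{lem:shatter}, the least risk in $\cBpr$ is $1-\E|\varphi|$. The excess risk of $h$ is therefore at least
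\[
\E\big[|\varphi|-\varphi\bar h\big]\ge\E\big[|\varphi|\,\mathbf 1\{\sign h\ne\sign\varphi\}\big].
\]
The right-hand side is the excess classification error of $\sign h$. Thus an $(\eps,\delta)$-learner yields an agnostic learner for the class of all binary functions on $X$. This class has VC-dimension $|X|$. For $\eps,\delta<1/64$, such a learner needs $\Omega((|X|+\log(1/\delta))/\eps^2)$ examples \cite[Theorem~5.2]{anthony}. \qed

\section{Conclusion}

The Schatten--Hankel classes admit polynomial-time empirical risk minimization for convex Lipschitz losses, and for bounded predictions this attains the optimal sample complexity. The algorithm is a variant of the two-step method of \cite{bm12} in which the spectral step follows every update, and it requires no choice of prefixes and suffixes. It does not conflict with the hardness of learning deterministic automata, whose Hankel norms can be exponentially large or infinite.

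Several questions remain. The polynomial in Theorem~\ref{thm:erm} has high degree, and we have counted operations on real numbers without analyzing numerical precision. We do not know whether the dependence on $1/\eps$ can be made polylogarithmic. Finally, the two bounds of Theorem~\ref{thm:rad} differ for $p=1$ by the square root of a logarithm, although no such gap appears in the sample complexity.

\end{document}
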